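\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A short proof of the tail asymptotic for the near critical
$(1,2)$-reflecting random walk}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}

We consider an irreducible reflecting random walk on the half line which, from $i\geq1$, jumps by $-1$, $1$, $2$ with probabilities $q+\varepsilon_i$, $p_1-\varepsilon_i$, $p_2-\varepsilon_i$ and otherwise stays put, where $q=p_1+2p_2$ and $\varepsilon_i\downarrow0$. For square summable $(\varepsilon_i)$, Hong and Zhou gave a criterion for positive recurrence and, in the positive recurrent case, the tail asymptotic $\log\pi(i)\sim-\kappa\sum_{k\leq i}\varepsilon_k$. We prove their theorem from one Taylor expansion and the fact that a weighted average of two numbers lies between them. The constant has to be corrected: it is $\kappa=4/(q+p_2)$, and with the printed value $4/q$ the statement is false. The same proof gives the tail asymptotic of every positive recurrent walk in this family, without square summability.

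\medskip
\textbf{Keywords:} random walk, positive recurrence, stationary distribution, tail asymptotic, maximum principle.\\
\textbf{Mathematics Subject Classification:} Primary 60J10; Secondary 39A06
\end{minipage}
\end{center}

\section{Introduction and Main Results}

\subsection{Background and motivation}

Let $\{X_m\}_{m\geq0}$ be a Markov chain on $\mathbb Z^+=\{0,1,2,\ldots\}$ whose transition matrix $P$ has the entries
\[
P_{i,i-1}=q(i),\qquad P_{ii}=r(i),\qquad P_{i,i+k}=p_k(i)\quad(1\leq k\leq R),
\]
and is zero elsewhere. Here $q(0)=0$ and $0<q(i)<1$ for $i\geq1$. This chain is called the $(1,R)$-reflecting random walk. As in \cite{HZ}, it is taken to be irreducible throughout.

Hong and Zhou (\cite{HZ}, 2013) expressed its stationary measure as a product of matrices, by means of the multi-type branching structure of Hong and Wang \cite{HW}. For $R=2$ they then studied a family of walks whose drift increases to zero. They diagonalized the limiting matrix and applied the discrete Levinson and Hartman--Wintner theorems of Benzaid and Lutz (\cite{BL}, 1987).

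Two other approaches are available. The first is the general theory of chains with asymptotically zero drift, which goes back to Lamperti (see \cite{La}, 1963). Bounds on their stationary distributions were found by Menshikov and Popov (\cite{MP}, 1995) and by Aspandiiarov and Iasnogorodski (\cite{AI}, 1999). Exact tails, under regularity conditions on the drift, were obtained by Denisov, Korshunov and Wachtel (\cite{DKW1}, 2013; \cite{DKW3}, 2016) through a change of measure and renewal theorems.

The second approach is the closest to ours. Wang and Sun (\cite{WS}, 2020, Lemma 1) considered $2\times2$ matrices of the shape that occurs here, whose three positive entries are bounded away from zero and have bounded variation. They showed that the upper left entry of the product is comparable to the product of the spectral radii. Their proof combines an inequality of Johnson and Bru (\cite{JB}, 1990), the ergodic theorem for products of nonnegative matrices, and limit periodic continued fractions; see also Wang (\cite{Wa}, 2021).

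Our purpose is to prove the theorem of Hong and Zhou without these tools. The stationary measure solves a scalar recursion with nonnegative coefficients. Once it is divided by the expected answer, each term is almost a weighted average of the previous two, and one induction gives both the upper and the lower bound. The only results we quote in the proofs are the convergence of nonnegative supermartingales and the textbook criterion for positive recurrence.

\subsection{Main results}

\subsubsection{\it Stationary measure and positive recurrence}

For $1\leq k\leq R$ put $\bar p_k(i)=p_k(i)+\cdots+p_R(i)$, and put $\bar p_k(i)=0$ for $k>R$. Following \cite{HZ}, let
\[
\alpha=(\bar p_1(0),\ldots,\bar p_R(0)),\qquad e_1=(1,0,\ldots,0),
\]
and, for $i\geq1$,
\[
\theta_k(i)=\frac{\bar p_k(i)}{q(i)},\qquad
M_i=\begin{pmatrix}
\theta_1(i)&\cdots&\theta_{R-1}(i)&\theta_R(i)\\
1&\cdots&0&0\\
\vdots&\ddots&\vdots&\vdots\\
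0&\cdots&1&0
\end{pmatrix}.
\]
A prime denotes the transpose, and an empty matrix product is the identity.

\begin{theorem}[Hong and Zhou]\label{t1}
For an irreducible $(1,R)$-reflecting random walk, set
\begin{equation}\label{mu}
\mu(0)=1,\qquad \mu(i)=\frac1{q(i)}\,\alpha M_1\cdots M_{i-1}e_1'\quad(i\geq1).
\end{equation}

(i) $\mu$ is a strictly positive stationary measure.

(ii) The walk is positive recurrent if and only if $\sum_j\mu(j)<\infty$. In that case its stationary distribution is $\pi(i)=\mu(i)/\sum_j\mu(j)$.
\end{theorem}

\subsubsection{\it Tail asymptotic in the near critical case}

From now on, except in Section \ref{s2}, $R=2$. Fix a probability vector $(q,r,p_1,p_2)$ with $p_1,p_2>0$ and zero drift, that is, $q=p_1+2p_2$. Let $(\varepsilon_i)_{i\geq0}$ be positive numbers with $\varepsilon_i\downarrow0$, small enough for
\begin{equation}\label{tp}
q(i)=q+\varepsilon_i,\quad r(i)=r+\varepsilon_i,\quad
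p_1(i)=p_1-\varepsilon_i,\quad p_2(i)=p_2-\varepsilon_i\qquad(i\geq1)
\end{equation}
to be transition probabilities. Write
\begin{equation}\label{kappa}
S_i=\sum_{k=0}^i\varepsilon_k,\qquad \kappa=\frac4{q+p_2}=\frac4{p_1+3p_2}.
\end{equation}

\begin{theorem}\label{t2}
Let the walk be irreducible and satisfy \eqref{tp} with $\varepsilon_i\downarrow0$.

\noindent(a) If $\sum_i\varepsilon_i<\infty$, the walk is null recurrent.

\noindent(b) Suppose that $\sum_i\varepsilon_i^p<\infty$ for some $1<p\leq2$.

(b1) If $\sum_ie^{-\kappa S_i}<\infty$, the walk is positive recurrent and
\[
\log\pi(i)\sim-\kappa S_i\qquad(i\to\infty).
\]

(b2) If $\sum_ie^{-\kappa S_i}=\infty$, the walk is null recurrent.

\noindent(c) If $\sum_i\varepsilon_i=\infty$, then $\log\mu(i)\sim-\kappa S_i$, with no condition on $\sum_i\varepsilon_i^p$. In particular, $\log\pi(i)\sim-\kappa S_i$ whenever the walk is positive recurrent.
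\end{theorem}

For perturbations of power type this reads as follows.

\begin{corollary}\label{c1}
In the setting of Theorem \ref{t2}, let $\varepsilon_i\sim Ci^{-\beta}$ with $C,\beta>0$.

\noindent Case 1: $\beta>1$. The walk is null recurrent.

\noindent Case 2: $0<\beta<1$. The walk is positive recurrent, and $\log\pi(i)\sim-\frac{C\kappa}{1-\beta}\,i^{1-\beta}$.

\noindent Case 3: $\beta=1$. The walk is null recurrent if $C\kappa<1$. It is positive recurrent if $C\kappa>1$, and then $\log\pi(i)\sim-C\kappa\log i$.
\end{corollary}

\noindent{\bf Remark 1.} Parts (a) and (b) are Theorem 1.2 of \cite{HZ}, except that the constant is printed there as $4/q$. With that value the theorem is false, as the example in Section \ref{s34} shows. The cause is a dropped factor. In Section 3.5 of \cite{HZ}, the leading diagonal entry is correctly found to be $(1-4\varepsilon_n/q-\lambda_2)/(1-\lambda_2)$ to first order, where $\lambda_2=-p_2/q$. This equals $1-4\varepsilon_n/(q+p_2)$, but it is used afterwards as $1-4\varepsilon_n/q$.

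\medskip
\noindent{\bf Remark 2.} Part (c), and the range $0<\beta\leq1/2$ of the corollary, are not covered by \cite{HZ}. Section \ref{s35}, which the main proof does not need, shows that monotonicity of $(\varepsilon_i)$ can be dropped. It also recovers the relation $\mu(i)\sim ce^{-\kappa S_i}$ for square summable $(\varepsilon_i)$, which appears within the proof in \cite{HZ}.

\medskip
Section \ref{s2} derives Theorem \ref{t1} from the balance of flow across a cut. Section \ref{s3} begins with the averaging lemma and then proves Theorem \ref{t2} and Corollary \ref{c1}.

\section{Proof of Theorem \ref{t1}}\label{s2}

We use the following classical criterion.

\begin{proposition}[see \cite{Du}]\label{p21}
An irreducible Markov chain on a countable set is positive recurrent if and only if it has a stationary probability distribution.
\end{proposition}

The stationary measures of our walk are described by a scalar recursion.

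\begin{proposition}\label{p22}
A sequence $\nu:\mathbb Z^+\to[0,\infty)$ satisfies $\nu P=\nu$ if and only if
\begin{equation}\label{cut}
q(i)\nu(i)=\sum_{j<i}\bar p_{i-j}(j)\,\nu(j)\qquad\text{for all }i\geq1.
\end{equation}
The only solution with $\nu(0)=1$ is the sequence $\mu$ of \eqref{mu}.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
By Proposition \ref{p22}, $\mu$ is stationary. By irreducibility, for each $i$ there is an $m$ with $\mu(i)\geq\mu(0)(P^m)_{0i}>0$. Since \eqref{cut} determines $\nu$ from $\nu(0)$, every stationary measure is a multiple of $\mu$. Part (ii) now follows from Proposition \ref{p21}.
\end{proof}

Equation \eqref{cut} says that the flows into and out of $\{0,\ldots,i-1\}$ are equal. This device is classical; see Kelly (\cite{Ke}, 1979). For the resulting recursion for downward skip-free chains in continuous time, see Hansen, Wiuf and Xu (\cite{HWX}, 2023).

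\begin{proof}[Proof of Proposition \ref{p22}]
The set $\{0,\ldots,i-1\}$ can be entered only from $i$, and it is left from $j<i$ with probability $\bar p_{i-j}(j)$. Hence
\[
\sum_{j<i}\big((\nu P)(j)-\nu(j)\big)=q(i)\nu(i)-\sum_{j<i}\bar p_{i-j}(j)\,\nu(j).
\]
The left side vanishes for all $i\geq1$ exactly when $\nu P=\nu$, which proves the equivalence.

As $q(i)>0$ for $i\geq1$, the recursion \eqref{cut} has a unique solution $\nu$ with $\nu(0)=1$, and this solution is nonnegative. For $i,k\geq1$ put
\[
v_i(k)=\sum_{j<i}\bar p_{i-j+k-1}(j)\,\nu(j),\qquad v_i=(v_i(1),\ldots,v_i(R)).
\]
Then $v_1=\alpha$, $v_i(R+1)=0$, and $v_i(1)=q(i)\nu(i)$. Separating the term $j=i$ in $v_{i+1}(k)$ gives
\[
v_{i+1}(k)=\bar p_k(i)\nu(i)+v_i(k+1)=\theta_k(i)v_i(1)+v_i(k+1)\qquad(1\leq k\leq R).
\]
Thus $v_{i+1}=v_iM_i$, and $q(i)\nu(i)=v_ie_1'=\alpha M_1\cdots M_{i-1}e_1'$.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s3}

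\subsection{A difference equation with nonnegative coefficients}

Our tool is an elementary maximum principle. Arguments of this kind are old; compare Copson (\cite{Co}, 1970) and, for matrices, \cite{JB}. The idea of rescaling a nonnegative kernel until the logarithms of its total masses are summable is also used by Denisov, Korshunov and Wachtel (\cite{DKW2}, 2013), together with estimates of local times. Here each term depends only on earlier ones, so induction is enough.

\begin{lemma}\label{l31}
Let $y_1,y_2,\ldots$ be positive numbers such that $y_i=a_iy_{i-1}+b_iy_{i-2}$ for $i\geq3$, where $a_i,b_i\geq0$. Then, for all $i\geq1$,
\[
|\log y_i|\leq\max\{|\log y_1|,|\log y_2|\}+\sum_{k=3}^i|\log(a_k+b_k)|.
\]
\end{lemma}

\begin{proof}
Let $i\geq3$. Since $y_i>0$, we have $a_i+b_i>0$. The number $y_i/(a_i+b_i)$ is a weighted average of $y_{i-1}$ and $y_{i-2}$, so it lies between them. Therefore
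\[
|\log y_i|\leq\max\{|\log y_{i-1}|,|\log y_{i-2}|\}+|\log(a_i+b_i)|,
\]
and the claim follows by induction.
\end{proof}

\subsection{The stationary measure near the boundary of null recurrence}

All parts of Theorem \ref{t2} come from the next estimate. Constants implied by $O(\cdot)$ may depend on the walk, but not on $i$.

\begin{lemma}\label{l32}
Let the walk be irreducible and satisfy \eqref{tp} with $\varepsilon_i\downarrow0$. Then
\begin{equation}\label{key}
\log\mu(i)=-\kappa S_i+O\Big(1+\sum_{k=0}^i\varepsilon_k^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $i\geq3$, equation \eqref{cut} reads
\[
(q+\varepsilon_i)\mu(i)=(p_1+p_2-2\varepsilon_{i-1})\mu(i-1)+(p_2-\varepsilon_{i-2})\mu(i-2).
\]
So $y_i=e^{\kappa S_i}\mu(i)$ satisfies the hypothesis of Lemma \ref{l31}, with
\begin{equation}\label{ab}
a_i=\frac{p_1+p_2-2\varepsilon_{i-1}}{q+\varepsilon_i}\,e^{\kappa\varepsilon_i},\qquad
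b_i=\frac{p_2-\varepsilon_{i-2}}{q+\varepsilon_i}\,e^{\kappa\varepsilon_i+\kappa\varepsilon_{i-1}}.
\end{equation}
By monotonicity and the mean value theorem, replacing $\varepsilon_{i-1}$ and $\varepsilon_{i-2}$ by $t=\varepsilon_i$ changes $a_i+b_i$ by $O(\varepsilon_{i-2}-\varepsilon_i)$. After this replacement the sum is $1+O(t^2)$, because
\begin{align*}
&(p_1+p_2-2t)e^{\kappa t}+(p_2-t)e^{2\kappa t}-(q+t)\\
&\qquad=(p_1+2p_2-q)+\big(\kappa(p_1+3p_2)-4\big)t+O(t^2)=O(t^2)
\end{align*}
by the zero drift condition and \eqref{kappa}. Hence the positive numbers $a_i+b_i$ tend to $1$, and
\[
|\log(a_i+b_i)|=O(\varepsilon_i^2+\varepsilon_{i-2}-\varepsilon_i).
\]
The differences telescope: $\sum_{i\geq3}(\varepsilon_{i-2}-\varepsilon_i)=\varepsilon_1+\varepsilon_2$. Lemma \ref{l31} now gives \eqref{key}.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{s33}

\begin{proof}
We first check that the walk is recurrent. Its mean step from $i\geq1$ is $-4\varepsilon_i<0$. So, from any starting point, the walk stopped at $0$ is a nonnegative supermartingale. It converges almost surely and, being integer valued, is eventually constant. The limit cannot be a state $i\geq1$, since $r(i)<1$. Thus $0$ is reached almost surely from every state. By Theorem \ref{t1}, the walk is positive recurrent if $\sum_i\mu(i)<\infty$, and null recurrent otherwise.

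In both (a) and (b) we have $\sum_k\varepsilon_k^2<\infty$. By \eqref{key}, there is then a constant $K$ such that
\[
K^{-1}e^{-\kappa S_i}\leq\mu(i)\leq Ke^{-\kappa S_i}\qquad(i\geq0).
\]
In (a) the sequence $S_i$ is bounded, so $\sum_ie^{-\kappa S_i}=\infty$, just as in (b2). In these two cases the walk is null recurrent. In (b1) it is positive recurrent, and convergence of the series forces $S_i\to\infty$. Hence $\log\pi(i)=-\kappa S_i+O(1)\sim-\kappa S_i$.

In (c) we have $\varepsilon_k\to0$ and $S_i\to\infty$, so the error term in \eqref{key} is $o(S_i)$. Finally, if the walk is positive recurrent, then $S_i\to\infty$ by (a), and $\log\pi(i)-\log\mu(i)$ is constant.
\end{proof}

\subsection{Proof of Corollary \ref{c1}}\label{s34}

\begin{proof}
Case 1 is Theorem \ref{t2}(a). In Case 2, $S_i\sim Ci^{1-\beta}/(1-\beta)$, so part (c) shows that $\mu$ is summable and gives the asymptotic. In Case 3, $S_i\sim C\log i$, so part (c) gives $\mu(i)=i^{-C\kappa+o(1)}$. This is summable if $C\kappa>1$ and not summable if $C\kappa<1$. As the walk is recurrent, the assertions follow.
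\end{proof}

\noindent{\bf Example.} Take $p_1=p_2=1/5$, $q=3/5$, $r=0$, $p_1(0)=1$ and $\varepsilon_i=1/(6i+6)$. Then $\kappa=5$ and $C\kappa=5/6$, so the walk is null recurrent. On the other hand, $e^{-(4/q)S_i}$ is of order $i^{-10/9}$, so (b1) with the constant $4/q$ would make it positive recurrent.

This can be checked independently of our proof. Let $m_1(i)$ and $m_2(i)$ be the first two moments of the step from $i$. By Lamperti's criterion (\cite{La}; see also \cite[Chapter 1]{DKW3}), an irreducible chain on $\mathbb Z^+$ with bounded jumps is not positive recurrent if $\liminf_i(2im_1(i)+m_2(i))>0$. In the example this limit is $-4/3+8/5=4/15$.

\subsection{Non-monotone perturbations and the exact asymptotic}\label{s35}

A small change in the rescaling gives the two complements announced in Remark 2.

\begin{proposition}\label{p31}
Let the walk be irreducible and satisfy \eqref{tp}, where $\varepsilon_i>0$ and $\varepsilon_i\to0$, not necessarily monotonically. Then \eqref{key}, Theorem \ref{t2} and Corollary \ref{c1} remain true. If moreover $\sum_i\varepsilon_i^2<\infty$, then $\mu(i)\sim ce^{-\kappa S_i}$ for some $c\in(0,\infty)$.
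\end{proposition}

\begin{proof}
Define $s_1=s_2=0$ and
\begin{equation}\label{s}
qs_i+p_2s_{i-1}=u_i,\qquad\text{where }u_i=\varepsilon_i+2\varepsilon_{i-1}+\varepsilon_{i-2}\quad(i\geq3).
\end{equation}
Since $p_2<q/2$, we have $|s_i|\leq|s_{i-1}|/2+u_i/q$, and so $s_i\to0$. Squaring gives $s_i^2\leq s_{i-1}^2/2+2u_i^2/q^2$, whence $\sum_{k\leq i}s_k^2=O(\sum_{k\leq i}\varepsilon_k^2)$. Put $T_i=s_1+\cdots+s_i$. Summing \eqref{s}, we obtain
\[
(q+p_2)T_i-p_2s_i=4S_i-3\varepsilon_i-\varepsilon_{i-1}-(S_0+2S_1+S_2),
\]
so $T_i-\kappa S_i$ has a finite limit.

Now apply Lemma \ref{l31} to $y_i=e^{T_i}\mu(i)$. The coefficients are those of \eqref{ab}, with $s_i$ and $s_i+s_{i-1}$ as the two exponents. By Taylor's formula,
\[
(q+\varepsilon_i)(a_i+b_i-1)=qs_i+p_2s_{i-1}-u_i+O(s_i^2+s_{i-1}^2+u_i^2),
\]
and the linear part vanishes by \eqref{s}. Thus $a_i+b_i\to1$ and
\[
\sum_{k=3}^i|a_k+b_k-1|=O\Big(\sum_{k=0}^i\varepsilon_k^2\Big).
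\]
Lemma \ref{l31} yields \eqref{key}. Sections \ref{s33} and \ref{s34} made no other use of monotonicity, so the theorem and the corollary follow.

Suppose finally that $\sum_i\varepsilon_i^2<\infty$. Then $y_i$ is bounded away from $0$ and $\infty$. In the identity
\[
y_i-y_{i-1}=-b_i(y_{i-1}-y_{i-2})+(a_i+b_i-1)y_{i-1},
\]
the last term is absolutely summable, and $0\leq b_i\leq1/2$ for large $i$ because $b_i\to p_2/q<1/2$. Taking absolute values and summing gives $\sum_i|y_i-y_{i-1}|<\infty$. So $y_i$ has a finite positive limit, and the same is true of $e^{\kappa S_i}\mu(i)$.
\end{proof}

\end{document}
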